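# Asymptotic Admissibility of Priors and the Topology of Radial Tests

Claude

*Autonomous unpublished manuscript*

**Abstract** *Brown and Hartigan examine the admissibility of a prior with two integral tests, a sufficient condition on spheres and a necessary condition on rays. Asymptotic admissibility does not depend on the choice of parameter, so the tests can be strengthened by allowing every smooth coordinate system. We determine how far this goes on domains diffeomorphic to $R^d$, with the ray test in its scalar form. If $d=2$ or $d\ge4$, each strengthened test is necessary and sufficient, for all smooth positive priors and covariances. If $d=3$, neither is. We build an admissible prior from linked rings and an inadmissible prior from knotted tubes, both with identity covariance, on which both tests are inconclusive in every coordinate system. Such priors exist between any admissible prior and any larger, bounded, inadmissible one, provided these two have bounded logarithmic gradients.*

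## 1 Introduction

Consider a parameter $x$ in a domain $D\subset R^d$, $d\ge2$, with asymptotic covariance matrix $V$ and prior density $p$. As in Hartigan [Ha10], we assume that $p>0$ is locally $C^{2,\alpha}$ and that $V$ is positive definite and locally $C^{1,\alpha}$. We compare priors by his second order Kullback–Leibler risk
$$R(p)=2\,\mathrm{div}(V\nabla\sqrt p)/\sqrt p .$$
The prior $p$ is *admissible* if its constant multiples are the only priors whose risk is everywhere at most $R(p)$.

Put $A=pV$. Then $R(ph^2)-R(p)=2\,\mathrm{div}(A\nabla h)/(ph)$, so admissibility means that every positive supersolution of $\mathrm{div}(A\nabla h)=0$ is constant. Write $\mathcal E(g)=\int\nabla g'A\nabla g\,dx$. By the classical criterion for recurrence ([Pi95], [Gr99, Theorem 5.1]), $p$ is admissible if and only if
$$\inf\{\mathcal E(g):g\in C_c^\infty(D),\ 0\le g\le1,\ g=1\text{ on }K\}=0\tag{1}$$
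for every compact $K$, or equivalently for one closed ball.

We assume that $D$ is diffeomorphic to $R^d$, as every convex domain is, and so take $D=R^d$. Write $x=rs$ with $s$ in the unit sphere $S$. The two tests use the conditions
$$\int_1^\infty\frac{dr}{\sigma(r)}=\infty,\quad\text{where }\ \sigma(r)=r^{d-1}\int_S s'A(rs)s\,ds;\tag{Sph}$$
$$\rho(s)=\infty\ \text{ for almost all }s,\quad\text{where }\ \rho(s)=\int_1^\infty s'A^{-1}(rs)s\;r^{1-d}\,dr.\tag{Ray}$$
Condition (Sph) is sufficient for admissibility and (Ray) is necessary. For $V=I$ they are due to Brown [Br71, Theorems 6.4.3 and 6.4.4], and Ichihara [Ic78] has related tests for matrix coefficients. Hartigan [Ha10, Section 5] states a matrix form of (Ray), which agrees with it when $V=I$, and raises the possibility that it is sufficient. Section 10 explains why the scalar form must be used for general $V$.

Brown already remarked that both tests can be inconclusive. The closest work to ours is by Roshka [Ro26], who gives explicit admissible and inadmissible examples, and proves that (Sph) characterizes recurrence for doubling weights with a Poincaré inequality. Those results concern the tests in one fixed coordinate system.

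Asymptotic admissibility, however, is invariant under a change of parameter, and Hartigan [Ha10, Section 10] points out that any convenient parameter may be used to decide it. An inconclusive test might therefore only reflect a poor choice of coordinates. Call any $C^\infty$ diffeomorphism of $D$ onto $R^d$ a *parametrisation*. Then
$$\text{(Sph) in some parametrisation}\ \Longrightarrow\ p\text{ admissible}\ \Longrightarrow\ \text{(Ray) in every parametrisation}.$$

**We prove that both implications are equivalences when $d=2$ or $d\ge4$, and that both converses are false when $d=3$, even for $V=I$.**

The counterexamples are Theorems 1 and 2, and the equivalences are Theorems 3, 4 and 6. Complete criteria are known in every dimension if one may use arbitrary cutoff functions, as in (1), or arbitrary flows of finite energy [LS84]. The question here is whether the level surfaces or the flow lines can be taken to be the spheres or the rays of a coordinate system. In the plane the classical method of Green lines [BC51] provides such coordinates. In higher dimensions it does not, since Green's functions can have critical points [EP12].

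## 2 Invariance of the tests

Under a parametrisation $F$ with derivative $J$, the matrix $A$ becomes $JAJ'/|\det J|$ and $\mathcal E$ is unchanged. The conditions in the new parametrisation refer to this matrix. Replacing $A$ by $\tilde A$ with $C^{-1}A\le\tilde A\le CA$ affects neither admissibility nor the outcome of a test in any parametrisation. So we may assume that $A$ is $C^\infty$.

A radial function has $\mathcal E(\phi(|x|))=\int\phi'^2\sigma\,dr$. Hence
$$\inf\{\mathcal E(\phi(|x|)):\phi=1\text{ on }[0,a],\ \phi=0\text{ on }[b,\infty)\}=\Big(\int_a^b\frac{dr}{\sigma}\Big)^{-1},\tag{2}$$
whether $\phi$ is taken smooth or Lipschitz. Thus (Sph) implies (1). If $g$ has compact support and equals 1 on the unit ball, Cauchy–Schwarz on each ray gives $\mathcal E(g)\ge\int_S ds/\rho(s)$. Thus (1) implies (Ray).

We write $\mathrm{Diff}_c(\Omega)$ for the diffeomorphisms of an open set $\Omega$ that equal the identity outside a compact subset.

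## 3 An admissible prior made of linked rings

In this section and the next, $d=3$ and $V=I$. We fix two smooth positive priors satisfying

**Condition P:** $p_0\le p_1$, $p_1$ is bounded, $\nabla\log p_0$ and $\nabla\log p_1$ are bounded, $p_0$ is admissible, and $p_1$ is inadmissible.

Both examples have the form
$$p=p_0^{1-\chi}p_1^{\chi},\tag{3}$$
where $\chi:R^3\to[0,1]$ is smooth and $Z^3$-periodic, and does not depend on $p_0$ or $p_1$.

We use a standard comparison with the lattice, in the manner of Kanai [Ka86]. Let $G$ be a function on $Z^3$. For an edge $e$ with midpoint $m_e$, let $\Delta_eG$ be the difference of its values at the two ends, and put
$$\mathcal D_i(G)=\sum_e p_i(m_e)(\Delta_eG)^2,\qquad i=0,1.$$
Each $p_i$ varies by a bounded factor over sets of bounded diameter, which gives two estimates.

(a) Let $G(v)$ be the mean of $g$ over a ball of fixed small radius about $v$. Poincaré's inequality gives $\mathcal D_i(G)\le C\int_Np_i|\nabla g|^2$. Here $N$ is any set containing, for each edge, a periodically chosen bounded Lipschitz domain that includes the balls at both ends.

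(b) Let $\beta_v=\beta_0(\cdot-v)$ be a smooth, compactly supported partition of unity. Then $g=\sum G(v)\beta_v$ satisfies $\int p_i|\nabla g|^2\le C\mathcal D_i(G)$.

Together with (1), these have the following consequences for finitely supported $G$.

(L0) For every finite $\Lambda\subset Z^3$ there are $G$ with $0\le G\le1$, $G=1$ on $\Lambda$, and $\mathcal D_0(G)$ arbitrarily small.

(L1) There are a finite set $\Lambda_1$ and $c>0$ such that $\mathcal D_1(G)\ge c$ whenever $G=1$ on $\Lambda_1$.

**Theorem 1:** *There is a periodic $\chi$ such that, under Condition P, the prior (3) is admissible but (Sph) fails in every parametrisation.*

**Proof:** Place a small circle near each vertex $v$. For each edge $e$, take a loop that runs along $e$ and hooks once through the circle at each end. Choose these curves periodically and disjoint. Thicken them to disjoint solid tori $T_v$ and $T_e$, so that $T_e$ and $T_v$ have linking number $\pm1$ when $v$ is an end of $e$. Let $\chi=1$ on the tori, and $\chi=0$ outside slightly larger closed tori that are still disjoint.

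Choose the partition of unity in (b) to be constant on each larger torus. To do so, start with any such partition and use a cutoff to replace its values on each torus by its values at one point of that torus. Then $\nabla g=0$ wherever $p\ne p_0$, so $\mathcal E(g)\le C\mathcal D_0(G)$. By (L0), $p$ is admissible.

Now let $F$ be any parametrisation. Let $g=\phi(|F|)$, where $\phi$ is smooth, has compact support and equals 1 on $[0,a]$. Each torus $T$ is a product of a circle and a disc. By Fubini's theorem and Cauchy–Schwarz, one of its circles $\alpha_T$ satisfies
$$(\mathrm{osc}_{\alpha_T}\,g)^2\le C\int_T|\nabla g|^2.\tag{4}$$

If two loops are linked, the intervals of values taken on them by $|F|$ must intersect. Otherwise $F$ would carry one loop into a round ball missing the image of the other. The ranges of $g$ on the two loops therefore intersect as well.

Let $G(v)$ be any value of $g$ on $\alpha_{T_v}$. For an edge $e$ with ends $v$ and $w$, $|\Delta_eG|$ is at most the sum of the oscillations of $g$ on $\alpha_{T_v}$, $\alpha_{T_e}$ and $\alpha_{T_w}$. Since $p=p_1$ on the tori, (4) gives $\mathcal D_1(G)\le C\mathcal E(g)$.

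The function $G$ is finitely supported. If $a$ is large enough, depending only on $F$, then $G=1$ on $\Lambda_1$. Hence $\mathcal E(g)\ge c/C$ for all such $\phi$. By (2), $\int_a^\infty dr/\sigma<\infty$ in the parametrisation $F$. ∎

Interlocked conducting rings were used for a different purpose, in homogenization, by Briane, Milton and Nesi [BMN04].

## 4 An inadmissible prior made of knotted tubes

Tie a small trefoil knot in each lattice edge $e$, within distance $1/10$ of $m_e$, in a periodic way. Let $N_0\subset N_1\subset N_2$ be the closed neighbourhoods of the resulting graph with radii $\varepsilon$, $2\varepsilon$ and $3\varepsilon$. Choose $\chi=1$ on $N_0$ and $\chi=0$ outside $N_1$.

Let $f_e$ be the closed unit square centred at $m_e$ and perpendicular to $e$. These squares are the faces of the unit cubes centred at lattice points. Let $U_e$ be the closed box obtained by thickening $f_e$ by $1/4$ on each side. For small $\varepsilon$, the set $N_2\cap U_e$ is a single knotted tube running through the box, so
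$$X_e=U_e\setminus\mathrm{int}\,N_2$$
is the exterior of a trefoil. The loop $\partial f_e$ is a meridian of $X_e$.

The *rays* of a parametrisation $F$ are the curves $\gamma_s(r)=F^{-1}(rs)$, $r\ge0$. Small knots in a single ray are no obstruction, but any two rays must together form an unknotted line. This difference between one arc and two goes back to Fox and Artin [FA48].

**Lemma 1:** *Suppose $F^{-1}(0)\notin U_e$. If some ray avoids $X_e$ and crosses $f_e$ transversally an odd number of times, then every ray meets $U_e$.*

**Proof:** Suppose that a second ray misses $U_e$, and let $L$ be the union of the two rays. Since $F(L)$ consists of two half-lines from the origin, $\pi_1(R^3\setminus L)=Z$. For a loop $c$ in $R^3\setminus L$, let $\lambda(c)$ be its linking number with $L$ modulo 2. By hypothesis $\lambda(\partial f_e)=1$.

The trefoil group $\pi_1(X_e)$ has a homomorphism onto the symmetric group on three letters that sends the meridian to a transposition $\tau$. The image of $\pi_1(\partial X_e)$ is abelian and contains $\tau$, so it is $\{1,\tau\}$. Since the meridian generates $H_1(X_e)$, the image of any loop $c$ in $X_e$ has sign $(-1)^{\lambda(c)}$.

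On the torus $\partial X_e$ the homomorphism therefore agrees with $c\mapsto\tau^{\lambda(c)}$, which is defined on the fundamental group of $(R^3\setminus L)\setminus\mathrm{int}\,X_e$. Van Kampen's theorem joins the two into a homomorphism from $Z$ onto a nonabelian group. This is impossible. ∎

**Theorem 2:** *With this $\chi$, under Condition P, the prior (3) is inadmissible but (Ray) holds in every parametrisation.*

**Proof:** Since $p=p_1$ on $N_0$, estimate (a) gives $\mathcal D_1(G)\le C\mathcal E(g)$. By (L1) and (1), $p$ is inadmissible.

Suppose that (Ray) fails in a parametrisation $F$. Then $\rho$ is bounded on a set $E\subset S$ of positive measure, where now
$$\rho(s)=\int_1^\infty p^{-1}|\gamma_s'|^2\,|\det J|\,r^{1-d}\,dr .$$
From here on, restrict the rays to $r\ge1$. For every Borel function $\omega\ge0$, Cauchy–Schwarz gives the modulus inequality (compare [Fu57])
$$\Big(\int_E\int_{\gamma_s}\omega\,|dx|\,ds\Big)^2\le\int_E\rho\,ds\,\int p\,\omega^2\,dx.\tag{5}$$
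We apply it twice.

By (L0), choose finitely supported $G_k$ with values in $[0,1]$, equal to 1 on $\{|v|\le k\}$, and with $\mathcal D_0(G_k)\le4^{-k}$. Then $G=\sum_k(1-G_k)$ tends to infinity with $|v|$, and $\mathcal D_0(G)<\infty$. Let $X_e^+$ be the open $\varepsilon$-neighbourhood of $X_e$, and put
$$\omega=\sum_e|\Delta_eG|\,1_{X_e^+}.$$
The sets $X_e^+$ have bounded overlap and $p=p_0$ on them, so $\int p\,\omega^2<\infty$. A ray that meets $X_e$ has length at least $\varepsilon$ in $X_e^+$. Hence, by (5), for almost every $s\in E$,
$$\sum_{e:\ \gamma_s\text{ meets }X_e}|\Delta_eG|<\infty.\tag{6}$$

By Sard's theorem we may fix such an $s$ for which $\gamma_s$ is transversal to all the squares and avoids their boundaries. Start this ray at a point lying on no square. Call $e$ *odd* if the ray then crosses $f_e$ an odd number of times.

The ray leaves every unit cube, except the first, as often as it enters it. So the graph of odd edges has exactly one vertex of odd degree. The component of that vertex must be infinite, and it contains an infinite self-avoiding path. Along this path $\sum|\Delta_eG|=\infty$, because $G\to\infty$.

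By (6), there are infinitely many odd edges $e$ for which $\gamma_s$ avoids $X_e$. Discard the finitely many whose boxes meet $F^{-1}\{|y|\le1\}$ or the omitted initial part of the ray. By Lemma 1, *every* ray meets the box of each remaining edge.

Choose a sequence of these boxes whose unit neighbourhoods $U_k^+$ are disjoint, and put $\omega=\sum_kk^{-1}1_{U_k^+}$. Since $p$ is bounded, $\int p\,\omega^2<\infty$. But the integral of $\omega$ along every ray is at least $\sum1/k=\infty$. This contradicts (5). ∎

For spherically symmetric priors with $V=I$, the conditions (Sph) and (Ray) coincide. So (Sph) holds for any prior lying below a symmetric admissible prior, and (Ray) fails for any prior lying above a symmetric inadmissible one. Symmetric lower and upper bounds for an undecided prior must therefore be admissible and inadmissible respectively. Theorems 1 and 2 show that, under the regularity in Condition P, nothing more is needed. For instance, for any $\delta>0$, both examples can be chosen with
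$$r^{-1}\log r\le p\le r^{-1}(\log r)^{1+\delta}\qquad\text{for large }r .$$

## 5 How to make a test conclusive

We return to general $d$ and $A$.

**Lemma 2:** *Suppose that for every $a>0$ there are $b>a$, $H\in\mathrm{Diff}_c\{a<|x|<b\}$, and a Lipschitz $\phi$ as in (2), with $\mathcal E(\phi(|H|))\le1$. Then (Sph) holds in some parametrisation.*

**Proof:** Choose disjoint shells tending to infinity, and combine their diffeomorphisms. By (2), each shell contributes at least 1 to $\int dr/\sigma$. ∎

Next suppose that $p$ is inadmissible. Let $u_b$ solve $\mathrm{div}(A\nabla u_b)=0$ in $1<|x|<b$, with $u_b=0$ for $|x|\le1$ and $u_b=1$ for $|x|\ge b$. As $b\to\infty$, $u_b$ decreases to a solution $u$ that is smooth on $|x|\ge1$. The convergence is locally smooth there, and weak in energy.

The flux of $u_b$ through $S$ equals $\mathcal E(u_b)$, which is bounded below because (1) fails. So $u$ is not constant. The *current* $\theta=A\nabla u$ then satisfies
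$$\mathrm{div}\,\theta=0,\qquad\int_{|x|>1}\theta'A^{-1}\theta\,dx<\infty,\qquad\theta(s)\cdot s>0\ \text{ on }S,$$
the last by Hopf's lemma. Its flow lines do not depend on the parametrisation, and $u$ increases along them.

**Lemma 3:** *Suppose that, in some parametrisation, $\theta$ is radial and nonzero on $\{rs:s\in E,\ r\ge r_0\}$, where $E$ has positive measure. Then (Ray) fails in that parametrisation.*

**Proof:** The tangential part of $\theta$ is smooth and vanishes on this set. Its derivatives therefore vanish at $rs$ whenever $s$ is a density point of $E$. For such $s$, the equation $\mathrm{div}\,\theta=0$ gives $\theta(rs)=c(s)r^{1-d}s$ with $c(s)\ne0$. Finite energy now gives
$$\int_Ec(s)^2\int_{r_0}^\infty s'A^{-1}s\;r^{1-d}\,dr\,ds<\infty ,$$
so $\rho<\infty$ almost everywhere on $E$. ∎

## 6 Two dimensions

**Theorem 3:** *Let $d=2$. If $p$ is admissible, (Sph) holds in some parametrisation. If $p$ is inadmissible, (Ray) fails in some parametrisation.*

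**Proof:** We first recall why $u_b$ has no critical point in its annulus, and why $u$, in the inadmissible case, has none in $|x|>1$. Let $0<c<1$. The set $\{u_b<c\}$ is connected by the minimum principle, and so is the increasing union $\{u<c\}$ of these sets.

At a critical point of level $c$ there would be at least four sectors in which the solution lies alternately below and above $c$ [HW53]. Joining two of the lower sectors gives a Jordan curve that encloses an upper sector, and on which the solution is at most $c$. This contradicts the maximum principle. Hopf's lemma excludes critical points on the boundary circles. The argument applies to any inner radius.

Let $p$ be admissible. Given $a$, there is by (1) an annulus $a\le|x|\le b$ in which the solution $w$ with boundary values 0 and 1 has energy at most 1. The flow of $\nabla w/|\nabla w|^2$ gives a diffeomorphism $H$ of the closed annulus that fixes the inner circle and has $|H|=a+(b-a)w$. Orientation-preserving diffeomorphisms of a circle are isotopic to the identity, so $H$ extends with compact support in a slightly larger annulus. Lemma 2 applies.

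Let $p$ be inadmissible. A flow line of $\theta$ has no limit point in $|x|>1$, since such a point would be critical for $u$. So each line goes forward to infinity, and goes backward either to $S$ or to infinity.

A line of the second kind is properly embedded, and bounds a region $\Pi$ that does not meet the unit disc. Since $\theta$ is tangent to $\partial\Pi$ and $1-u_b$ has compact support, $\int_\Pi\theta\cdot\nabla u_b=0$. Letting $b\to\infty$ gives $\int_\Pi\nabla u'A\nabla u=0$, a contradiction. Thus every line starts on $S$.

Choose a collar $1\le|x|\le1+\delta$ on which $\theta\cdot x>0$. Take a smooth field that equals $x$ on the unit disc, points outward on the collar, and equals $\theta/(1+|\theta|)$ beyond it. If $\Phi_t$ is its flow, then $e^ts\mapsto\Phi_t(s)$ defines a diffeomorphism of the plane. In the inverse parametrisation $\theta$ is radial outside a disc, and Lemma 3 applies. ∎

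## 7 When does the ray test decide?

**Theorem 4:** *If $d\ge4$ and $p$ is inadmissible, (Ray) fails in some parametrisation.*

**Proof:** *Step 1: selecting flow lines.* By Liouville's theorem, the flow of $\theta$ from $S$ is an injective map of $(s,t)$ with Jacobian $\theta(s)\cdot s$. Hence almost every line spends finite time in each ball. Since $\theta$ is locally bounded, these lines tend to infinity.

Rescale $\theta$ to have bounded speed. By Egorov's theorem the escape is uniform for starting points in a compact set $E\subset S$ of positive measure. We take $E$ inside one coordinate chart of $S$ and disjoint from its rational coordinate hyperplanes. Then $E$ can be covered by the interiors of finitely many disjoint closed boxes of arbitrarily small diameter.

Call a parametrisation *$n$-good* if every line from $E$ has positive radial speed up to and including its arrival at $|x|=n$, and afterwards stays in $|x|>n$. The identity is 1-good, since $u$ increases along the lines.

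*Step 2: the induction.* Working in an $n$-good parametrisation, we construct a diffeomorphism $H_n$ that makes it $(n+1)$-good and satisfies
$$H_n(x)=x\ \text{ for }|x|\le n,\qquad|H_n(x)|\le|x|+2^{-n}\ \text{ for all }x.\tag{7}$$

For $y$ near $E$, let $\psi(y,t)$, $t\ge0$, be the line from $y$, with time counted from its arrival at $|x|=n$. This is an injective local diffeomorphism. After rescaling the field near that sphere, compactness and uniform escape give $\delta\in(0,1/4)$ such that
$$|\psi(y,t)|=n+t\quad(t\le4\delta),\qquad|\psi(y,t)|>n+3\delta\quad(y\in E,\ t>3\delta).$$
Choose in turn $T_1>1$, $b$, and $T>T_1+2$ so that, for $y\in E$,
$$|\psi|>n+1\ \text{ if }t\ge T_1,\qquad|\psi|<b\ \text{ if }t\le T_1+2,\qquad|\psi|>b+1\ \text{ if }t\ge T.$$

Cover $E$ by disjoint boxes $Q_j$ as above, each containing a point $y_j\in E$. Make them so small that $|\psi(\cdot,t)|$ varies on $Q_j$ by less than $\min(\delta,2^{-n})$ for every $t\le T+1$. Define the core arcs $\gamma_j(t)=\psi(y_j,t)$, $3\delta\le t\le T+1$.

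Since $\dim S\ge3$, an arbitrarily small perturbation makes the projections $\gamma_j/|\gamma_j|$ into disjoint embedded arcs in $S$. This is the only use of $d\ge4$. Extend the perturbation from the cores to a $C^1$-small vector function $v$ with compact support in $|x|>n$. It is then realized by the diffeomorphism
$$x=rs\mapsto r\,\frac{s+v(x)}{|s+v(x)|}.$$
This preserves $|x|$, so we apply it and keep the same notation.

Choose smooth functions $r_j$ on $[3\delta,T+1]$ such that

- $r_j\le|\gamma_j|$, with equality near $3\delta$ and for $t\ge T_1+1$;
- $r_j'>0$ on $[3\delta,T_1]$, and $r_j>n+1$ on $[T_1,T+1]$.

For this, let $r_j$ rise very slowly until just before $T_1$, and then rise past $n+1$.

Let $\eta(r)$ be smooth, positive on $(n+3\delta,b)$ and zero elsewhere, and let $\varphi_\tau$ be the flow of $-\eta\,\partial_r$. There are smooth $\tau_j(t)\ge0$, vanishing near $3\delta$ and for $t\ge T_1+1$, with $\varphi_{\tau_j(t)}(|\gamma_j(t)|)=r_j(t)$. Because the projected cores are disjoint and embedded, the $\tau_j$ extend to one smooth function $\tau\ge0$ on $S$. The diffeomorphism
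$$P(rs)=\varphi_{\tau(s)}(r)\,s$$
satisfies $|P(x)|\le|x|$ and $|P\gamma_j|=r_j$. By continuity, $t\mapsto|P\psi(y,t)|$ has the second property listed for $r_j$ whenever $y$ lies in some neighbourhood $O_j$ of $y_j$.

Now squeeze the tubes onto their cores. Let $\Sigma$ be a diffeomorphism of the form $\psi(y,t)\mapsto\psi(\kappa_t(y),t)$, with compact support in the tubes $\psi(\mathrm{int}\,Q_j\times(\delta,T+1))$. Choose $\kappa_t$ so that, for $2\delta\le t\le T$, it does not depend on $t$ and carries $E\cap Q_j$ into $O_j$. The map $\Sigma$ changes $|x|$ by less than $2^{-n}$.

Let $H_n$ be the preliminary perturbation followed by $P\circ\Sigma$. Then (7) holds. Along a line from $E$, the new radius is $n+t$ for $t\le3\delta$, has positive derivative on $[3\delta,T_1]$, and exceeds $n+1$ on $[T_1,T]$. On $[T,T+1]$ it exceeds $b$. For $t>T+1$ the line lies outside all the tubes and outside the ball of radius $b$, so $P\circ\Sigma$ does not move it. The new parametrisation is therefore $(n+1)$-good.

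*Step 3: the limit.* Put $F_n=H_n\circ\cdots\circ H_1$. By (7), $|F_n(x)|\le|x|+1$. Hence both $F_n$ and $F_n^{-1}$ are eventually independent of $n$ on each bounded set, and the limit is a parametrisation. In it, every line from $E$ has positive radial speed throughout.

The union $K$ of these lines is closed, by uniform escape. A partition of unity gives a smooth field on $R^d\setminus\{0\}$ that has radial component 1, is radial for $|x|\le3/2$, and is parallel to $\theta$ on $K\cap\{|x|\ge2\}$. Straightening its integral curves is a further diffeomorphism, equal to the identity near 0. It turns $K\cap\{|x|\ge2\}$ into $\{rs:s\in E',\ r\ge2\}$. The set $E'$ is the image of $E$ under a local diffeomorphism, so it has positive measure. Lemma 3 applies. ∎

## 8 When does the sphere test decide?

The cutoff functions in (1) may have level surfaces of any topology. We show that for $d\ge4$ these can be replaced by spheres at almost no cost in energy. We use three standard facts; see [Hi76] for the first two and [Sm59] for the third.

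- *The disc theorem.* Two orientation-preserving embeddings of a finite disjoint union of closed $d$-discs in a connected open set $\Omega\subset R^d$ differ by an element of $\mathrm{Diff}_c(\Omega)$.
- *Arcs unknot.* Let $M$ be a simply connected manifold of dimension at least 4. Two proper embeddings in $M$ of finitely many open intervals, which agree outside a compact set, differ by an element of $\mathrm{Diff}_c(M)$. Indeed, a generic homotopy between them is an isotopy, and the isotopy extends.
- Every compactly supported diffeomorphism of an open square is isotopic to the identity with compact support.

The next lemma combines homogeneous extension, as used by Bethuel [Be91], with conformal reparametrisation, as used by Morrey [Mo48].

**Lemma 4:** *Let $g$ be smooth on $Q=[-1,1]^k$, and let $\Lambda>0$. Suppose that the tangential gradient of $g$ on $\partial Q$ has mean square at most $\Lambda^2$ if $k\ge3$, or is bounded by $\Lambda$ if $k=2$. Then there is $\psi\in\mathrm{Diff}_c(\mathrm{int}\,Q)$, isotopic to the identity with compact support, such that*
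$$\int_Q|\nabla(g\circ\psi)|^2\le C_k\Lambda^2 .$$

**Proof:** Write $\|x\|_m=(\sum x_i^m)^{1/m}$ for even $m$. Choose increasing diffeomorphisms $h_m$ of $[0,\infty)$ that are linear near 0 and equal to the identity on $[1-1/m,\infty)$. Require also that $t\,h_m'(t)\le C$ on $(0,1]$, and that $h_m\to1$ and $h_m'\to0$ locally uniformly on $(0,1)$. Put
$$\psi_m(x)=h_m(\|x\|_m)\,x/\|x\|_m .$$
These diffeomorphisms are isotopic to the identity with compact support, and $|D\psi_m|\le C/|x|$. Together with their first derivatives, they converge almost everywhere to $x/\|x\|_\infty$.

If $k\ge3$, then $|x|^{-2}$ is integrable. By dominated convergence, $\int_Q|\nabla(g\circ\psi_m)|^2$ tends to the Dirichlet integral of $g(x/\|x\|_\infty)$, which is at most $C\Lambda^2$. This proves the lemma for $k\ge3$.

Let $k=2$. For large $m$, the same argument bounds the integral over $|x|\ge1/2$. Moreover $|\nabla(g\circ\psi_m)|\le C\Lambda$ on $1/8\le|x|\le1/2$. Away from the diagonals this follows from uniform convergence of the derivatives. Near the diagonals, $\psi_m(x)$ is close to a corner, where the full gradient of $g$ is at most $2\Lambda$.

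After rescaling, it remains to treat a smooth $g$ on the closed unit disc with $|\nabla g|\le1$ on $1/4\le|x|\le1$. We need a diffeomorphism, equal to the identity near the circle, that reduces its Dirichlet integral to an absolute constant.

Take a cutoff $\zeta$ equal to 0 for $|x|\le1/4$ and 1 for $|x|\ge1/2$, and define the metric
$$\mu=\zeta\,|dx|^2+(1-\zeta)(dg^2+\epsilon^2|dx|^2).$$
Then $|dg|_\mu\le1$, and the $\mu$-area is at most $2\pi+O(\epsilon)$, which is below 7 for small $\epsilon$. By uniformization there is an orientation-preserving conformal diffeomorphism $w$ from this disc to the Euclidean unit disc, with $w(0)=0$. By conformal invariance, $\int|\nabla(g\circ w^{-1})|^2\le7$.

We now correct the boundary values. The map $w$ is holomorphic for $1/2<|z|<1$. By reflection it extends to a univalent function on $1/2<|z|<2$ that omits 0 and preserves the unit circle and its two sides. The family of all such functions is compact. Indeed, Koebe's theorem bounds $w'/w$ locally, and a limit cannot be constant because it maps the circle onto itself.

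Each $w_0$ in this family agrees near the circle with some diffeomorphism $\kappa_0$ of the closed disc. For $w$ near $w_0$ we may use $\kappa_0+\xi(w-w_0)$, where $\xi$ is a fixed cutoff equal to 1 near the circle and supported where $\kappa_0=w_0$. By compactness, $w$ agrees near the circle with a diffeomorphism $\kappa$ of the disc whose bi-Lipschitz constant is bounded by an absolute constant. Then $w^{-1}\circ\kappa$ is the required map. ∎

**Theorem 5:** *Let $d\ge4$ and $\Omega=(0,1)^d$. Let $u:\Omega\to(0,1)$ be smooth and equal to $x_d$ outside a compact set. Then $u$ is a limit in $W^{1,2}(\Omega)$ of last coordinates of elements of $\mathrm{Diff}_c(\Omega)$.*

**Proof:** Put $L=1+\sup|\nabla u|$. Fix a large integer $N$, take $m$ much larger, and divide $\Omega$ by the grid of mesh $\ell=1/(mN+1)$. Call the closed cubes
$$\prod_i[(k_iN+1)\ell,\ (k_i+1)N\ell],\qquad0\le k_i<m,$$
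*blocks*. They are disjoint, they contain every grid vertex in $\Omega$, and their complement has volume at most $2d/N$.

Using cutoffs of width $\ell/3$, replace $u$ near each block by its first order Taylor polynomial at the centre, tilted slightly if it is constant. The change in $C^1$ norm is $O(N^2\ell)$, and there is no change near $\partial\Omega$. So we may assume that $u$ is affine and nonconstant near each block, with $|\nabla u|\le L$.

*Step 1: matching $u$ on the blocks.* For each block $B$, choose an orientation-preserving affine embedding $\alpha_B$ of a neighbourhood of $B$ into $\Omega$, with last coordinate $u$. Make the other coordinates vary so little that the images have disjoint projections to $(0,1)^{d-1}$. The disc theorem gives $H'\in\mathrm{Diff}_c(\Omega)$ equal to $\alpha_B$ near each $B$.

*Step 2: matching $u$ on the edges.* The manifold $M=\Omega\setminus\bigcup\alpha_B(B)$ is simply connected. Let $e_j(t)$, $0<t<1$, be the open grid edges in $\Omega$ that lie outside the blocks. The arcs $\gamma_j=H'\circ e_j$ are disjoint and properly embedded in $M$. Near its two ends, $\gamma_j$ has last coordinate $u_j=u\circ e_j$.

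There are arcs $\tilde\gamma_j(t)=(z_j(t),u_j(t))$ in $M$ that agree with $\gamma_j$ near the ends. To see this, note that every horizontal slice of $M$ is connected. So in a short time interval near either end, during which $u_j$ hardly changes, $z_j$ can be moved outside the projections of all the $\alpha_B(B)$. It can stay outside them in between. Since $d-1\ge3$, a small perturbation of the $z_j$ away from the ends makes the arcs $\tilde\gamma_j$ disjoint and embedded.

Because arcs unknot, some $H''\in\mathrm{Diff}_c(M)$ satisfies $H''\circ\gamma_j=\tilde\gamma_j$ for all $j$. Let $g$ be the last coordinate of $H''\circ H'$. Then $g=u$ on the blocks, near $\partial\Omega$, and on every grid edge.

*Step 3: reducing the energy elsewhere.* For $k=2,\dots,d$ in turn, apply Lemma 4 to $g$ on each open $k$-cell of the grid that lies in $\Omega$ outside the blocks. Extend the resulting diffeomorphism of the cell to $\Omega$ by running its isotopy in a thin normal neighbourhood. The extension can be made to fix the blocks and all other cells of dimension at most $k$. Compose $g$ with these extensions.

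By induction on $k$, the mean square of the tangential gradient of $g$ on every $k$-cell is at most $C_k'L^2$. For cells in a block or in $\partial\Omega$ this holds because $g=u$ there. The final $g$ is still the last coordinate of an element of $\mathrm{Diff}_c(\Omega)$, and it equals $u$ on the blocks. Hence
$$\int_\Omega|\nabla(g-u)|^2\le C_dL^2/N.$$
Let $N\to\infty$ and use Poincaré's inequality. ∎

**Theorem 6:** *If $d\ge4$ and $p$ is admissible, (Sph) holds in some parametrisation.*

**Proof:** Given $a>0$, take $g$ as in (1), with $g=1$ on $|x|\le a+2$ and $\mathcal E(g)\le1/8$. Choose $b$ so that $g=0$ on $|x|\ge b-2$. Put
$$u=a+1+(b-a-2)(1-g)\qquad\text{on }a+2\le|x|\le b-2 .$$
Extend $u$ smoothly and radially to the shell $a<|x|<b$. Give it values in $(a,a+1]$ on the inner part and in $[b-1,b)$ on the outer part, with $u=|x|$ near both boundary spheres.

Take a smooth $\phi$ equal to 1 on $[0,a+1]$ and 0 on $[b-1,\infty)$, with $|\phi'|\le2/(b-a-2)$. Then $\mathcal E(\phi(u))\le4\mathcal E(g)\le1/2$.

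Since $\dim S\ge3$, there are cutoffs $\zeta:S\to[0,1]$ equal to 1 near a pole and arbitrarily small in $W^{1,2}(S)$. Replace $u$ by $u+\zeta(s)(|x|-u)$, keeping $\mathcal E(\phi(u))\le3/4$. In the coordinates given by stereographic projection and $r$, the function $u-r$ now has compact support in an open box whose last side is $(a,b)$.

Theorem 5 gives $H\in\mathrm{Diff}_c\{a<|x|<b\}$ with $|H|$ arbitrarily close to $u$ in $W^{1,2}$. We can therefore arrange that $\mathcal E(\phi(|H|))\le1$, and Lemma 2 applies. ∎

## 9 A normal mean in three dimensions

The exception at $d=3$ also occurs in an exact problem. Let $X$ be normal with unknown mean in $R^3$ and identity covariance, and use squared error loss. A prior with marginal density $m$ gives the estimator $X+\nabla\log m(X)$. When $\nabla\log m$ is bounded, this estimator is admissible if and only if $A=mI$ satisfies (1) [Br71, Theorems 4.3.1 and 5.1.1].

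**Corollary:** *There are two generalized Bayes estimators of bounded risk, one admissible and one inadmissible, such that for each of them $A=mI$ fails (Sph) and satisfies (Ray) in every parametrisation.*

**Proof:** Take $p$ from Theorem 1 or Theorem 2, with $p_0(y)=(1+|y|^2)^{-1/2}$ and $p_1=1$. Then $|\nabla\log p(y)|\le C\log(2+|y|)$.

Let $k(x)=(1+|x|^2)^{-1/4}$ and $\Phi(x)=k(x)x$. This is a diffeomorphism of $R^3$ whose derivative has singular values between $k/2$ and $k$. So $pI$ pulls back to a matrix comparable with $qI$, where $q=k\cdot(p\circ\Phi)$.

Now $|\nabla\log q|\le C+Ck(x)\log(2+|x|)$ is bounded, say by $c$. Integrate $e^{-c|z|}\le q(x+z)/q(x)\le e^{c|z|}$ and $|\nabla q|\le cq$ against the normal density, as in [Ro26, Lemma 2.3]. This shows that the marginal $m$ of the prior $q$ is comparable with $q$, and that $|\nabla\log m|\le c$. The conclusion follows from Section 2. ∎

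## 10 The matrix form of the ray condition

Theorem 4 of [Ha10] uses the matrices $M_b(s)=\int_1^bA^{-1}(rs)\,r^{1-d}dr$. It assumes that $M_b^{-1}\to W$ and $WM_bW\to W$ uniformly, and gives $\int_Ss'Ws\,ds=0$ as a necessary condition. For scalar $V$ this is (Ray). For general $V$ it is not necessary for admissibility, as the following example shows.

Let $n(x)=(x'Bx)^{1/2}$, where $B$ is positive definite and not scalar. The unit normal $\nu=\nabla n/|\nabla n|$ depends only on $s$. Put $\Pi=I-\nu\nu'$, and let $A$ be smooth and positive definite with
$$A=r^{2-d}(\nu\nu'+r\Pi)\qquad\text{for }r\ge1 .$$
Then $\mathcal E(\phi(n))\le C\int\phi'(t)^2\,t\,dt$ when $\phi$ is constant on a long enough initial interval. Logarithmic cutoffs give (1), so the prior is admissible.

On the other hand, $M_b=(\log b)\,\nu\nu'+(1-1/b)\Pi$. Both convergence assumptions hold with $W=\Pi$, and
$$\int_Ss'Ws\,ds=\int_S\big(1-(s\cdot\nu)^2\big)\,ds>0 .$$
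A change of parameter usually destroys the scalar form of $V$, so (Ray) is the form of the test that remains valid in all coordinates.
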